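\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\normB}[1]{\left\lVert #1\right\rVert_B}
\newcommand{\normC}[1]{\left\lVert #1\right\rVert_C}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Online Control of Undirected Storage Networks\\
with Logarithmic Capacity Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much extra capacity a storage network needs when it is
operated without foresight. The network has $n$ nodes, arbitrary
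storage limits, a common retention coefficient, and undirected
capacitated links on which flow can be routed freely. Stores start in
the middle of their range. Supplies and demands are adversarial and
are observed in the round in which they occur. For every such network
we construct, in polynomial time, a linear cumulative policy that
serves every input a clairvoyant schedule can serve, using
$O(\log n)$ times the storage and link capacities. This order is
optimal: for every link factor, there are lossless path networks on
which every causal controller needs a storage factor $\Omega(\log n)$.
A second controller needs only a link factor $1+\varepsilon$, with a
storage factor $O(\varepsilon^{-1}\log^2n\,\log(n/\varepsilon))$.
For adversarial convex flow costs that are revealed before each action
and are $L$-Lipschitz in link utilization, its cost over $T$ rounds
exceeds the clairvoyant optimum of the original network by at most
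$\varepsilon LT$. On star networks, this cost guarantee requires a
storage factor $\Omega(\varepsilon^{-1}\log n)$ for
$\varepsilon\le1/8$. Neither controller's factors depend on the
horizon, the retention coefficient, or the capacities. Standard
backpressure can require a storage factor $\Omega(n)$.
\end{abstract}

\section{Introduction}

An operator of several connected stores must decide where to keep a
resource before learning where it will be needed. A wrong guess takes
time to undo, because links have limited capacity, and further wrong
guesses can be forced in the meantime. A network that is adequate
under perfect foresight may therefore fail in real time. The basic
design question is how much larger it has to be.

Asgari and Neely~\cite{asgari2026sdac,asgari2026cumulative} study one
store with adversarial arrivals. They determine the minimax regret
against cumulative policies, which release each arrival according to
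a fixed profile of its age. Their benchmark is the best such policy,
and their capacity is large enough never to bind. We use their
policies as components of a network controller, and compare with
\emph{every} feasible schedule, including schedules that know the
future. The controller is given larger capacities than the schedule,
and we bound the necessary enlargement.

The first result identifies the worst-case order of this overhead
(Theorems~\ref{thm:linear} and~\ref{thm:matching}). Every undirected
network with $n$ nodes has a linear time-invariant policy whose peak
utilization of stores and links is within a factor $O(\log n)$ of the
clairvoyant minimum, on every input. The policy is a superposition of
scalar fixed-fraction policies, each attached to a cut. No causal
controller has a smaller worst-case order, even if it is nonlinear or
randomized. Linear cumulative policies are thus optimal in order for
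a benchmark that does not refer to any policy class.

The second result removes almost all of the link overhead and also
controls cost (Theorem~\ref{thm:cost}). For $\varepsilon\in(0,1]$,
enlarge the links by a factor $1+\varepsilon$ and the stores by a
factor
\[
O\!\left(\frac{\log^2n\,\log(n/\varepsilon)}{\varepsilon}\right).
\]
A deterministic controller then serves exactly every input that the
original network can serve with foresight. Its average cost exceeds
the clairvoyant optimum by at most $\varepsilon L$, for arbitrary
time-varying convex flow costs with Lipschitz constant $L$. It solves
one convex program per round. The storage factor is optimal up to
$O(\log n\,\log(n/\varepsilon))$ (Theorem~\ref{thm:price}), and for
fixed $\varepsilon$ it is exponentially smaller than the factor that
backpressure needs on a path (Proposition~\ref{prop:backpressure}).

Two ideas give these bounds. One is a mixture of routing trees that
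respects storage limits as well as link capacities. The other is a
Lyapunov function whose weights adapt at different speeds. It lets a
single minimization control cuts with arbitrarily different time
constants, without paying for their ratio.

The results assume lossless, freely routable flow on a fixed
undirected graph, one retention coefficient for all stores, and
observation of the current arrival. Costs depend only on flows and are
seen before the action. Some structural assumption is necessary: if
the flow polytope is replaced by a general symmetric polytope, the
storage factor can be $\Omega(\sqrt n)$
(Proposition~\ref{prop:polytope}).

\subsection{Related work}

Disturbance-action policies were developed for adversarial online
control by Agarwal et al.~\cite{agarwal2019online}. Their storage
version is due to Asgari and Neely~\cite{asgari2026sdac}, as is the
cumulative parameterization~\cite{asgari2026cumulative}.
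Xu~\cite{xu2026tracking} treats more general policy classes by
tracking their counterfactual trajectories. In those works the cost
is revealed after the action and may depend on the state, and the
comparator belongs to a prescribed class. Our feedback is more
informative and our comparator is unrestricted, so the two kinds of
guarantee do not imply each other.

Li et al.~\cite{li2019causality} call the extra procurement cost of
real-time operation the price of causality, and compute it for a class
of battery fleets. Angeli, Dong, and Strbac~\cite{angeli2022dispatch}
show that partially available fleets may admit no causal dispatch of
all feasible demands. For networks, Qin et al.~\cite{qin2014network}
give a Lyapunov controller under stochastic inputs. Their model
includes DC power flow, which ours does not, and their suboptimality
bound is relative to the best causal controller. Neely's universal
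scheduling~\cite{neely2010universal} allows arbitrary sample paths and
compares with a lookahead policy that balances every frame. Our
comparator may instead hold stock for arbitrarily long, with a
different limit at each node. We know of no earlier bound for general
undirected storage networks that is polylogarithmic in $n$ and
independent of both the horizon and the capacities.

Backpressure~\cite{tassiulas1992} and related balancing rules have
been analyzed under adversarial injections by Awerbuch et
al.~\cite{awerbuch2001simple,awerbuch2003anycast} and by Anshelevich,
Kempe, and Kleinberg~\cite{anshelevich2008}. These rules are local and
tolerate changing topologies. Their buffer guarantees grow at least
linearly with path length or network size. Miller and
Patt-Shamir~\cite{miller2016buffer} obtain small buffers for
single-destination traffic on trees through central coordination, and
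ask about other topologies. When each arrival announces its
destination, online circuit routing~\cite{aspnes1997} can be applied
to the time-expanded graph. Here the place and time at which a supply
will be consumed are unknown.

Our trees build on the metric decompositions of Fakcharoenphol, Rao,
and Talwar~\cite{frt2004} and on R\"acke's conversion of those
decompositions into oblivious routings~\cite{racke2008}. The link
bound in Lemma~\ref{lem:decomposition} is R\"acke's; the addition is
the simultaneous storage bound. The mixture is computed by a standard
packing method~\cite{young2001}. Size-based reductions of tree depth
appear in work on the $k$-server problem~\cite{bansal2015kserver} and
on matching with delays~\cite{azar2017delays}. Bansal and
Feldheim~\cite{bansal2022graphical} use R\"acke's decomposition to
obtain polylogarithmic imbalance in a graphical allocation process
with random arrivals.

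Sherman~\cite{sherman2013} and Kelner et al.~\cite{kelner2014} turn
coarse routing schemes into $(1+\varepsilon)$-approximate flows by
minimizing an exponential potential and routing the residual. Our
second controller carries this idea from a static problem to a causal
one, in the form of a drift-plus-penalty
rule~\cite{neely2010universal}. Its weight update resembles fixed
share~\cite{herbster1998}, with a separate speed for each coordinate.
Our first lower bound follows the pattern of cup-game
arguments~\cite{dietz1987}, in which an excess is concentrated on a
shrinking set.

\section{Model and feedback}
\label{sec:model}

Let $(V,E)$ be a connected simple undirected graph with $n\ge2$ nodes.
Node $v$ has a storage limit $B_v\ge0$, and link $e$ has a capacity
$C_e>0$. Orient the links arbitrarily. For a signed flow
$u\in\R^E$, let $Du\in\R^V$ be its vector of net outflows. Write
$w(S)=\sum_{v\in S}w_v$, let $\one_S$ be the indicator of $S$, and let
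$C(\partial S)$ be the total capacity of the links with exactly one
endpoint in $S$. Utilization is measured by
\[
\normB{x}=\inf\{s\ge0:|x_v|\le sB_v\text{ for all }v\},
\qquad
\normC{u}=\max_{e\in E}\frac{|u_e|}{C_e}.
\]
Flows inside a set cancel, so
\begin{equation}
\label{eq:cut}
(Du)(V)=0,
\qquad
|(Du)(S)|\le C(\partial S)\normC{u}.
\end{equation}

The retention coefficient $\alpha\in(0,1]$ is known, and the lossless
value $\alpha=1$ is allowed. The state at the end of round $t$ is
\begin{equation}
\label{eq:dynamics}
x_t=\alpha x_{t-1}+w_t-Du_t,
\qquad x_0=0.
\end{equation}
Positive entries of the arrival $w_t\in\R^V$ are supplies, and
negative entries are demands. A causal controller chooses $u_t$ after
seeing $w_t$, with no information about later rounds or the horizon.

A \emph{reference schedule} for $w_1,\ldots,w_T$ is a solution
$(x_t^*,u_t^*)$ of \eqref{eq:dynamics} with $\normB{x_t^*}\le1$ and
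$\normC{u_t^*}\le1$ for all $t\le T$. It may depend on the entire
input. The input is \emph{servable} if it has a reference schedule.
A controller is \emph{$(\beta,\gamma)$-feasible} if
\begin{equation}
\label{eq:feasible}
\normB{x_t}\le\beta,
\qquad
\normC{u_t}\le\gamma
\end{equation}
in every round of every servable input, almost surely if the
controller is randomized. We call $\beta$ its storage factor and
$\gamma$ its link factor.

When costs are present, a convex function $c_t:\R^E\to\R$ is revealed
together with $w_t$. For a known $L>0$, we assume
\begin{equation}
\label{eq:lipschitz}
|c_t(u)-c_t(u')|\le L\normC{u-u'}
\qquad\text{whenever }\normC{u},\normC{u'}\le2.
\end{equation}
On a servable input, the clairvoyant regret is
\[
\Reg_T=\sum_{t=1}^Tc_t(u_t)-\min\sum_{t=1}^Tc_t(u_t^*),
\]
where the minimum is over all reference schedules.

The state is a deviation from an operating point, and only this
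deviation decays. For $\alpha=1$, condition \eqref{eq:feasible}
describes a store of size $2\beta B_v$ that starts half full. If the
store starts empty instead, the same flows can be used with outside
supply of at most $\beta B_v$ in total over the whole run. Junctions
have $B_v=0$. A limit on charging speed is a link to a pendant storage
node. For $\alpha=1$, a generator or market can be represented by a
node with a very large limit, which does not affect our factors.

\section{Cumulative policies on networks}
\label{sec:policies}

We split each arrival into scalar imbalances across cuts. Each
imbalance is held at two nodes and released gradually along a path
between them. The cuts, nodes, and paths have to be chosen so that no
store or link is assigned too much.

\subsection{Trees that respect storage}

A \emph{routed tree} is a rooted tree on $V$, not necessarily a
subgraph of the network, together with a simple network path $P_v$
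from each nonroot node $v$ to its parent $p(v)$. Let $S_v$ consist of
$v$ and its descendants. We use the following theorem in its
derandomized form.

\begin{lemma}[Fakcharoenphol, Rao, and Talwar~\cite{frt2004}]
\label{lem:frt}
Given a metric $\dist$ on $V$ and weights $C_{vv'}\ge0$ on pairs, one
can find in polynomial time partitions $(\mathcal P_j)_{j\in\mathbb Z}$
of $V$ with the following properties. Each $\mathcal P_j$ refines
$\mathcal P_{j+1}$, its parts have diameter at most $2^j$,
$\mathcal P_j=\{V\}$ for large $j$, and
\[
\sum_{\{v,v'\}}C_{vv'}
\sum_{j:\,\mathcal P_j\text{ separates }v,v'}2^j
\le O(\log n)\sum_{\{v,v'\}}C_{vv'}\dist(v,v').
\]
\end{lemma}

\begin{lemma}[One tree for given prices]
\label{lem:tree}
Let $V_+=\{v:B_v>0\}$. There is $\rho_0=O(\log n)$, with
$\rho_0\ge1$, such that for all positive prices $(\ell_e)_{e\in E}$
and $(h_v)_{v\in V_+}$ one can find in polynomial time a routed tree
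satisfying
\begin{align}
\label{eq:tree-link}
\sum_{e\in E}\ell_e\sum_{v:\,e\in P_v}C(\partial S_v)
&\le\rho_0\sum_{e\in E}\ell_eC_e,\\
\label{eq:tree-store}
\sum_{v\in V_+}h_vB(S_v)
&\le\rho_0\sum_{v\in V_+}h_vB_v,
\end{align}
and $B(S_v)=0$ for every $v\notin V_+$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:frt} to the shortest-path metric of the lengths
$\ell_e$, with weight $C_e$ on each link and zero on other pairs.
Round $h_v$ up to an integer power of two, denoted $\widehat h_v$, and
put $\widehat h_v=\infty$ for $v\notin V_+$.

Assign a leader to every part, working upward from the singletons,
which lead themselves. A part of $\mathcal P_{j+1}$ considers those of
its subparts in $\mathcal P_j$ whose leaders have the smallest
$\widehat h$. It inherits the leader of one with the most nodes. The
leaders of all its other subparts become children of this leader.
This defines a rooted tree, and we take each $P_v$ to be a shortest
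path.

A node that stops leading acquires no further descendants. Hence $S_v$
is the last part led by $v$. If this happens at level $j$, then
$\dist(v,p(v))\le2^{j+1}$. The left side of \eqref{eq:tree-link} is
therefore at most
\[
\sum_j2^{j+1}\sum_{S\in\mathcal P_j}C(\partial S)
=4\sum_{\{v,v'\}\in E}C_{vv'}
\sum_{j:\,\mathcal P_j\text{ separates }v,v'}2^j.
\]
The endpoints of $e$ are at distance at most $\ell_e$, so
Lemma~\ref{lem:frt} gives \eqref{eq:tree-link}.

Now follow the tree from a node $a\in V_+$ to the root. At each step
from $v$ to $p(v)$, the rounded price either falls by a factor of at
least two or stays the same. In the second case, $p(v)$ led a part
disjoint from $S_v$ and at least as large, so
$|S_{p(v)}|\ge2|S_v|$. This occurs at most $\log_2n$ times. Thus
\[
\sum_{v:\,a\in S_v}\widehat h_v
\le(2+\log_2n)\widehat h_a
\le2(2+\log_2n)h_a.
\]
Multiplying by $B_a$ and summing over $a\in V_+$ proves
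\eqref{eq:tree-store}. The same display shows that every ancestor of a
node of $V_+$ lies in $V_+$, which is the last assertion.
\end{proof}

\begin{lemma}[Cut decomposition]
\label{lem:decomposition}
There is $\rho=O(\log n)$, with $\rho\ge1$, for which the following
objects can be computed in polynomial time: a probability vector
$\nu\in\R^V$, nonempty proper subsets $S_1,\ldots,S_N$ of $V$, and
flows $g_1,\ldots,g_N\in\R^E$, where $N=O(n^3\log n)$. With
\[
b_i=B(S_i)\ge0,
\qquad
k_i=C(\partial S_i)>0,
\]
they satisfy
\begin{align}
\label{eq:identity}
w(V)\nu+\sum_iw(S_i)Dg_i&=w,
&&w\in\R^V,\\
\label{eq:store-load}
B(V)\nu_v+\sum_ib_i|(Dg_i)_v|&\le2\rho B_v,
&&v\in V,\\
\label{eq:link-load}
\sum_ik_i|g_{i,e}|&\le\rho C_e,
&&e\in E.
\end{align}
\end{lemma}

\begin{proof}
Call the elements of $V_+\cup E$ resources. There are at most $n^2$ of
them. A routed tree places on them the relative loads
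\[
\lambda_v=\frac{B(S_v)}{B_v},
\qquad
\lambda_e=\frac1{C_e}\sum_{v:\,e\in P_v}C(\partial S_v).
\]
For positive numbers $\pi_j$ indexed by resources,
Lemma~\ref{lem:tree} with $h_v=\pi_v/B_v$ and $\ell_e=\pi_e/C_e$ gives
a tree with $\sum_j\pi_j\lambda_j\le\rho_0\sum_j\pi_j$.

Start with accumulated loads $s_j=0$. Find a tree for
$\pi_j=\exp(s_j)$, and give it the largest weight $\mu$ such that
$\mu\lambda_j\le1$ for all $j$ and the total weight assigned is at
most one. Add $\mu\lambda_j$ to $s_j$, and repeat until the total
weight equals one. Since $\exp(s)\le1+2s$ on $[0,1]$, a step
multiplies $\sum_j\exp(s_j)$ by at most $1+2\mu\rho_0$. Throughout
the procedure,
\[
s_j\le\rho:=2\log n+2\rho_0.
\]
Every step except the last increases some $s_j$ by one, so at most
$n^2\rho+1$ trees are used.

For each tree and each of its nonroot nodes $v$, create an index $i$.
Set $S_i=S_v$, and let $g_i$ send the tree's weight $\mu$ from $v$ to
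$p(v)$ along $P_v$. Let $\nu$ be the distribution of the root. In a
single tree with root $r$,
\[
w=w(V)\one_{\{r\}}
+\sum_{v\ne r}w(S_v)\bigl(\one_{\{v\}}-\one_{\{p(v)\}}\bigr),
\]
because $S_v$ is the disjoint union of $\{v\}$ and the sets of its
children. Averaging gives \eqref{eq:identity}. The same disjointness
shows that a tree contributes at most $2\mu B(S_v)$ to the left side
of \eqref{eq:store-load}. This contribution is zero when $B_v=0$.
The bounds $s_j\le\rho$ now give \eqref{eq:store-load} and
\eqref{eq:link-load}.
\end{proof}

\subsection{Virtual stores}

Fix the decomposition and a release parameter $\delta>0$. Both of our
controllers choose a \emph{base flow} $\widehat u_t$ and pass the
remaining imbalance to $N$ virtual stores. Their normalized levels
start at $y_{i,0}=0$ and follow
\begin{equation}
\label{eq:virtual}
(b_i+\delta k_i)y_{i,t}
=\alpha b_iy_{i,t-1}+(w_t-D\widehat u_t)(S_i).
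\end{equation}
Store $i$ keeps the amount $b_iy_{i,t}$ and releases
$\delta k_iy_{i,t}$. The flow applied to the network is
\begin{equation}
\label{eq:action}
u_t=\widehat u_t+\delta\sum_ik_iy_{i,t}g_i.
\end{equation}

For the analysis, fix a reference schedule and define
\begin{equation}
\label{eq:hidden}
\theta_i=\frac{b_i}{k_i},
\qquad
a_{i,t}=\frac{(Du_t^*-D\widehat u_t)(S_i)}{k_i},
\qquad
(\theta_i+\delta)z_{i,t}=\alpha\theta_iz_{i,t-1}+a_{i,t},
\end{equation}
with $z_{i,0}=0$. The number $\theta_i$ is the time constant of the
cut. The controller does not know $a_{i,t}$ or $z_{i,t}$, but the next
lemma shows that it sees $z_{i,t}$ up to a bounded error.

\begin{lemma}[Trajectory and observation error]
\label{lem:trajectory}
For any base flows, any reference schedule, and all $i,t$,
\begin{equation}
\label{eq:noise}
|y_{i,t}-z_{i,t}|\le2.
\end{equation}
If $M\ge1$ and $\max_i|y_{i,t}|\le M$, then
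\begin{equation}
\label{eq:physical}
\normB{x_t}\le2\rho M,
\qquad
\normC{u_t-\widehat u_t}\le\delta\rho M.
\end{equation}
\end{lemma}

\begin{proof}
The reference dynamics give $w_t=x_t^*-\alpha x_{t-1}^*+Du_t^*$.
Write $x_t^*(S_i)=b_i\xi_t$ with $|\xi_t|\le1$ and $\xi_0=0$. Dividing
\eqref{eq:virtual} by $k_i$ yields
\[
(\theta_i+\delta)y_{i,t}
=\alpha\theta_iy_{i,t-1}
+\theta_i(\xi_t-\alpha\xi_{t-1})+a_{i,t}.
\]
Hence $q_t=\xi_t+z_{i,t}-y_{i,t}$ satisfies $q_0=0$ and
\[
(\theta_i+\delta)q_t=\alpha\theta_iq_{t-1}+\delta\xi_t.
\]
By induction $|q_t|\le1$, which proves \eqref{eq:noise}.

Next we show that
\begin{equation}
\label{eq:state}
x_t=x_t^*(V)\nu+\sum_ib_iy_{i,t}Dg_i.
\end{equation}
Denote the right side by $\widetilde x_t$, so that
$\widetilde x_0=0$. Equations \eqref{eq:cut}, \eqref{eq:virtual}, and
\eqref{eq:identity} give
\begin{align*}
\widetilde x_t-\alpha\widetilde x_{t-1}
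&=w_t(V)\nu
+\sum_i\bigl[(w_t-D\widehat u_t)(S_i)-\delta k_iy_{i,t}\bigr]Dg_i\\
&=w_t-D\widehat u_t-\delta\sum_ik_iy_{i,t}Dg_i
=w_t-Du_t.
\end{align*}
This proves \eqref{eq:state}. Since $|x_t^*(V)|\le B(V)$, the storage
bound follows from \eqref{eq:store-load}. The flow bound follows from
\eqref{eq:action} and \eqref{eq:link-load}.
\end{proof}

\subsection{The linear policy}

Take $\widehat u_t=0$ and $\delta=1$, and put
$\kappa_i=b_i/(b_i+k_i)$. Solving \eqref{eq:virtual} expresses the
action as
\begin{equation}
\label{eq:linear}
u_t=\sum_{j=1}^t\alpha^{j-1}(Y_j-Y_{j-1})w_{t+1-j},
\qquad
Y_j=\sum_i(1-\kappa_i^j)g_i\one_{S_i}^\top\quad(j\ge1),
\end{equation}
with $Y_0=0$. Each sequence $1-\kappa_i^j$ is the cumulative profile
of a scalar fixed-fraction policy in the sense
of~\cite{asgari2026cumulative}.

\begin{theorem}[Logarithmic overhead]
\label{thm:linear}
For every network of Section~\ref{sec:model} and every
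$\alpha\in(0,1]$, the policy \eqref{eq:linear} is
$(6\rho,3\rho)$-feasible, where $\rho=O(\log n)$. More generally, for
any input and any solution $(x_t^*,u_t^*)$ of \eqref{eq:dynamics},
\begin{equation}
\label{eq:competitive}
\max_{t\le T}\max\{\normB{x_t},\normC{u_t}\}
\le6\rho\max_{t\le T}\max\{\normB{x_t^*},\normC{u_t^*}\}.
\end{equation}
\end{theorem}

\begin{proof}
For a reference schedule, \eqref{eq:cut} and $\widehat u_t=0$ give
$|a_{i,t}|\le1$. Induction in \eqref{eq:hidden} with $\delta=1$ gives
$|z_{i,t}|\le1$. Lemma~\ref{lem:trajectory} therefore applies with
$M=3$. The policy and the dynamics are linear, so rescaling the input
proves \eqref{eq:competitive}.
\end{proof}

The policy can also act before the current arrival is seen, as
in~\cite{asgari2026cumulative}. Playing $\alpha u_{t-1}$ in round $t$,
with $u_0=0$, produces the state $x_t+Du_t$. This adds at most
$3\rho\,C(\partial\{v\})$ to the storage needed at $v$. The overhead
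thus remains $O(\log n)$ if $B_v\ge C(\partial\{v\})$ for every $v$.

\section{Cost-aware cumulative-policy control}
\label{sec:algorithm}

To reduce the link factor, we make $\delta$ small and let the base
flow carry almost all of the traffic. The releases then only need to
correct mistakes caused by the observation error \eqref{eq:noise}.

\subsection{Potential and adaptive weights}

Given $\varepsilon\in(0,1]$, set
\begin{equation}
\label{eq:parameters}
\eta=\frac{\varepsilon}{200\rho},
\qquad
\sigma=\eta^2,
\qquad
K=\frac N\eta,
\qquad
\delta=\frac{9\sigma}{\log K},
\qquad
\psi(y)=\cosh(\eta y).
\end{equation}
Logarithms without a base are natural. Note that $K\ge1/\eta\ge200$.
For each virtual store, let
\[
\tau_i=\theta_i+\sigma,
\qquad
r_i=\frac{\sigma}{2\tau_i}\le\frac12.
\]
The weights start at $\omega_{i,0}=1$ and are updated by
\begin{equation}
\label{eq:weights}
\omega_{i,t}
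=\min\left\{(1+r_i)\omega_{i,t-1},\ 1+\frac{F_{t-1}}{K^2}\right\},
\qquad
F_t=\sum_j\omega_{j,t}\psi(y_{j,t}).
\end{equation}
In particular, $\omega_{i,t}\ge1$. Each weight climbs toward a small
share of the total $F_t$, at a speed set by its own time constant.
A fast store can therefore keep pace with the pressure exerted by
slower ones. This is what makes the bounds independent of the
$\theta_i$.

\subsection{Controller}

In round $t$, compute the weights \eqref{eq:weights} and observe
$w_t$ and $c_t$. A candidate base flow $u$ would produce the levels
\[
y_{i,t}(u)
=\frac{\alpha\theta_iy_{i,t-1}+(w_t-Du)(S_i)/k_i}{\theta_i+\delta}.
\]
Choose
\begin{equation}
\label{eq:program}
\widehat u_t\in\argmin_{\normC{u}\le1}
\left\{\frac{K^2}Lc_t(u)
+\sum_i\omega_{i,t}(\theta_i+\delta)\psi(y_{i,t}(u))\right\}.
\end{equation}
Set $y_{i,t}=y_{i,t}(\widehat u_t)$, which is \eqref{eq:virtual}, and
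apply the flow \eqref{eq:action}.

The program minimizes a continuous convex function over a box in
$\R^E$, and we assume that it is solved exactly. Between rounds the
controller keeps only the $N$ levels and $N$ weights.

\section{Regret and capacity guarantees}
\label{sec:upper}

\begin{theorem}[Near-optimal cost with a small link margin]
\label{thm:cost}
Consider any network of Section~\ref{sec:model}, any
$\alpha\in(0,1]$, and any $\varepsilon\in(0,1]$. For all convex costs
satisfying \eqref{eq:lipschitz}, the controller of
Section~\ref{sec:algorithm} is $(\beta,1+\varepsilon)$-feasible with
\begin{equation}
\label{eq:beta}
\beta=\frac{2000\rho^2\log K}{\varepsilon}
=O\!\left(\frac{\log^2n\,\log(n/\varepsilon)}{\varepsilon}\right).
\end{equation}
On every servable input of any length $T$, it satisfies
\begin{equation}
\label{eq:regret}
\Reg_T\le\varepsilon LT.
\end{equation}
The constant implicit in \eqref{eq:beta} is absolute.
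\end{theorem}

We first derive a drift inequality for each virtual store. Adding
these inequalities bounds the cost. Adding them with the slower stores
discounted bounds the levels. Throughout, fix a reference schedule and
write
\[
\Phi_{i,t}=\omega_{i,t}\psi(z_{i,t}),
\qquad
\Phi_t=\sum_i\Phi_{i,t}.
\]
If $|y-z|\le2$, then $\psi(y)\le\exp(2\eta)\psi(z)\le2\psi(z)$.
Hence \eqref{eq:noise} gives
\begin{equation}
\label{eq:compare}
\tfrac12\psi(z_{i,t})\le\psi(y_{i,t})\le2\psi(z_{i,t}),
\qquad
\tfrac12\Phi_t\le F_t\le2\Phi_t.
\end{equation}

\begin{lemma}[One-round drift]
\label{lem:drift}
Let $A_{i,t}=\omega_{i,t}\psi'(y_{i,t})a_{i,t}$. For all $i$ and
$t\ge1$,
\begin{equation}
\label{eq:drift}
\tau_i(\Phi_{i,t}-\Phi_{i,t-1})
\le-\frac\sigma2\Phi_{i,t-1}+A_{i,t}+9\sigma K\omega_{i,t}.
\end{equation}
The last two terms satisfy
\begin{gather}
\label{eq:choice}
\sum_iA_{i,t}
\le\frac{K^2}L\bigl(c_t(u_t^*)-c_t(\widehat u_t)\bigr)\le2K^2,
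\qquad
|A_{i,t}|\le4\eta\Phi_{i,t},\\
\label{eq:source}
9\sigma K\sum_i\omega_{i,t}\le9\eta^3K^2+\frac\sigma2\Phi_{t-1}.
\end{gather}
\end{lemma}

\begin{proof}
Omit the index $i$ while proving \eqref{eq:drift}. By \eqref{eq:cut},
$|a_t|\le2$. Since $\psi$ is convex and $\psi(\alpha z)\le\psi(z)$,
the recursion \eqref{eq:hidden} gives
\[
\theta\bigl(\psi(z_t)-\psi(z_{t-1})\bigr)
\le\theta\psi'(z_t)(z_t-\alpha z_{t-1})
=\psi'(z_t)a_t-\delta z_t\psi'(z_t).
\]
Between $y_t$ and $z_t$, the second derivative $\psi''=\sigma\psi$ is
at most $2\sigma\psi(z_t)$. Therefore
\[
\psi'(z_t)a_t\le\psi'(y_t)a_t+8\sigma\psi(z_t).
\]
For every real $s$ we have $s\sinh s\ge(\cosh s-K)\log K$. Indeed, the
right side is nonpositive when $|s|\le\log K$, and otherwise we can
use $\sinh|s|\ge\cosh s-1$. Taking $s=\eta z_t$ gives
\[
\delta z_t\psi'(z_t)\ge9\sigma\bigl(\psi(z_t)-K\bigr).
\]
Together these three displays yield
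\[
\tau\psi(z_t)\le\theta\psi(z_{t-1})+\psi'(y_t)a_t+9\sigma K.
\]
Multiply by $\omega_t$. By \eqref{eq:weights},
$\theta\omega_t\le\theta(1+r)\omega_{t-1}
\le(\tau-\sigma/2)\omega_{t-1}$, and \eqref{eq:drift} follows.

For $s\in(0,1]$, the point $\widehat u_t+s(u_t^*-\widehat u_t)$ is
feasible in \eqref{eq:program}. Moving to it changes level $i$ by
$-sa_{i,t}/(\theta_i+\delta)$ and increases $c_t$ by at most
$s(c_t(u_t^*)-c_t(\widehat u_t))$. The objective cannot decrease.
Dividing by $s$ and letting $s\to0$ proves the first inequality in
\eqref{eq:choice}. The second follows from \eqref{eq:lipschitz}, and
the third from $|\psi'|\le\eta\psi$ and \eqref{eq:compare}.

Finally, $N=\eta K$ and $\omega_{i,t}\le1+2\Phi_{t-1}/K^2$. The left
side of \eqref{eq:source} is thus at most
$9\eta^3K^2+18\eta\sigma\Phi_{t-1}$, and $18\eta\le1/2$.
\end{proof}

\begin{lemma}[A level bound at every time scale]
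\label{lem:levels}
For all $i$ and $t$,
\[
|y_{i,t}|\le\frac{5\log K}{\eta}.
\]
\end{lemma}

\begin{proof}
Fix $i$ and set $H=4/r_i=8\tau_i/\sigma\ge8$. Call an index $j$ slow
if $\tau_j>H$, and define
\[
\Psi_t=3K^2+\sum_j\min\{\tau_j/H,1\}\,\Phi_{j,t}.
\]
We first show that $\Psi_t$ grows no faster than $\omega_{i,t}$ is
allowed to grow. Multiply \eqref{eq:drift} for store $j$ by
$\min\{1,H/\tau_j\}$ and sum over $j$. These multipliers lie in
$(0,1]$ and equal one except at slow indices. By \eqref{eq:choice} and
\eqref{eq:source},
\begin{align*}
H(\Psi_t-\Psi_{t-1})
&\le-\frac\sigma2\sum_{j\text{ not slow}}\Phi_{j,t-1}
+2K^2+\sum_{j\text{ slow}}|A_{j,t}|
+9\eta^3K^2+\frac\sigma2\Phi_{t-1}\\
&\le3K^2+\frac\sigma2\sum_{j\text{ slow}}\Phi_{j,t-1}
+4\eta\sum_{j\text{ slow}}\Phi_{j,t}\\
&\le\Psi_{t-1}+\Psi_t.
\end{align*}
Since $(H+1)/(H-1)\le1+4/H$, we obtain
\begin{equation}
\label{eq:growth}
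\Psi_t\le(1+r_i)\Psi_{t-1}.
\end{equation}

We claim that $\Psi_{t-1}\le4K^2\omega_{i,t}$ for every $t\ge1$. For
$t=1$, this holds because $\Psi_0\le3K^2+N\le4K^2$. If it holds at
$t$, then \eqref{eq:growth} gives
\begin{equation}
\label{eq:keep-pace}
\Psi_t\le4K^2(1+r_i)\omega_{i,t},
\end{equation}
while \eqref{eq:compare} gives
\[
\Psi_t\le3K^2+2F_t\le4K^2(1+F_t/K^2).
\]
By \eqref{eq:weights}, the smaller of these two bounds is
$4K^2\omega_{i,t+1}$. This proves the claim, and hence
\eqref{eq:keep-pace} for all $t\ge1$.

Store $i$ has coefficient $\tau_i/H=\sigma/8$ in $\Psi_t$. Thus
\[
\frac\sigma8\,\omega_{i,t}\psi(z_{i,t})
\le\Psi_t\le6K^2\omega_{i,t}.
\]
The weight cancels, leaving
$\psi(z_{i,t})\le48K^2/\sigma\le48K^4$. Finally,
\[
\exp(\eta|y_{i,t}|)\le2\psi(y_{i,t})\le4\psi(z_{i,t})
\le192K^4\le K^5.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Apply Lemma~\ref{lem:trajectory} with $M=5\eta^{-1}\log K$. It gives
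\[
\normB{x_t}\le\frac{10\rho\log K}{\eta}=\beta,
\qquad
\normC{u_t-\widehat u_t}\le45\eta\rho\le\frac\varepsilon4.
\]
Since $\normC{\widehat u_t}\le1$, feasibility follows. The order of
$\beta$ follows from $\rho=O(\log n)$ and $N=O(n^3\log n)$.

For the cost, take an optimal reference schedule. Summing
\eqref{eq:drift} over $i$ and using \eqref{eq:choice} and
\eqref{eq:source} gives
\[
\sum_i\tau_i(\Phi_{i,t}-\Phi_{i,t-1})
+\frac{K^2}L\bigl(c_t(\widehat u_t)-c_t(u_t^*)\bigr)
\le9\eta^3K^2.
\]
Now sum over $t$. Because $\Phi_{i,T}\ge1=\Phi_{i,0}$,
\[
\sum_{t=1}^T\bigl(c_t(\widehat u_t)-c_t(u_t^*)\bigr)\le9\eta^3LT.
\]
By \eqref{eq:lipschitz}, replacing $\widehat u_t$ with $u_t$ adds at
most $\varepsilon L/4$ per round. Since
$9\eta^3+\varepsilon/4\le\varepsilon$, this proves \eqref{eq:regret}.
\end{proof}

Additional operating constraints can be met approximately. Suppose
that reference flows must lie in closed convex sets
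$\mathcal U_t\subseteq\{u:\normC{u}\le1\}$, revealed together with
$w_t$, and minimize \eqref{eq:program} over $\mathcal U_t$. The proof
is unchanged. The applied flow is then within $\normC{\cdot}$-distance
$\varepsilon/4$ of $\mathcal U_t$, although it need not belong to that
set.

\section{Lower bounds and the optimal overhead}
\label{sec:lower}

In this section $\alpha=1$. The first two constructions draw the input
before play, independently of the controller, so they also apply to
randomized controllers.

\subsection{A nested construction}

During a quiet period, a reference schedule can prepare for an
imbalance that the controller cannot predict. We repeat this on
successively smaller sets, each time too quickly for the earlier
imbalances to be removed.

\begin{theorem}[Storage lower bound]
\label{thm:nested}
For every $\gamma\ge1$ and integer $d\ge1$, there is a path with
$n=2^d$ nodes and unit storage limits on which every
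$(\beta,\gamma)$-feasible causal controller has $\beta\ge d/2$.
\end{theorem}

\begin{proof}
Let $m=\lceil8\gamma\rceil$, and halve the path recursively into
dyadic blocks. Give the middle link of each block of $2^j$ nodes the
capacity
\[
C^{(j)}=2^{j-1}m^{-j}.
\]
These capacities decrease with $j$. Choose a node uniformly at random,
and let $I_j$ be the block of size $2^j$ that contains it. The input
consists of phases $j=d,d-1,\ldots,1$:
\[
\begin{array}{c|c|c}
\text{Part of phase }j&\text{Rounds}&w_t\\ \hline
\text{Quiet}&m^j&0\\
\text{Imbalance}&1&\one_{I_{j-1}}-\one_{I_j\setminus I_{j-1}}
\end{array}
\]

Every such input is servable. In each quiet round, take $m^{-j}$ from
every node of $I_{j-1}$ and deliver $m^{-j}$ to every node of the
other half of $I_j$. This uses only links inside $I_j$, and each
carries at most $C^{(j)}$. The imbalance round then returns the state
to zero without any flow.

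Now consider the controller. At most two links leave $I_j$, each with
capacity at most $C^{(j+1)}$. During the quiet rounds, the average
state on $I_j$ can therefore fall by at most
\[
\frac{2\gamma C^{(j+1)}m^j}{2^j}=\frac{2\gamma}m\le\frac14.
\]
Given the history up to this point, $I_{j-1}$ is a uniformly random
half of $I_j$. Its conditional expected average equals the average on
$I_j$. The imbalance round adds one to the average on $I_{j-1}$, and
the flows of that round remove at most
$2\gamma C^{(j)}/2^{j-1}\le1/4$.

Each phase thus raises the expected average on the current block by at
least $1/2$. The initial average is zero, so the single node of $I_0$
ends with expected state at least $d/2$.
\end{proof}

\subsection{Costs and fluctuating prices}

A clairvoyant schedule profits from every small price movement. A
causal controller profits in expectation only from predictable ones.
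We construct prices whose predictable movements are rare.

\begin{theorem}[Storage needed for small regret]
\label{thm:price}
For every integer $d\ge1$ there is a star with $2^d$ leaves with the
following property. If $0<\varepsilon\le1/8$ and
$\beta<d/(32\varepsilon)$, then for every $\gamma$ and all
sufficiently large $T$, every $(\beta,\gamma)$-feasible causal
controller has $\E[\Reg_T]>\varepsilon LT$ on some input with zero
arrivals and linear costs satisfying \eqref{eq:lipschitz}.
\end{theorem}

\begin{proof}
Give each leaf storage limit one, the center limit $2^d$, and each
link capacity two. Orient the links toward the center and index them
by the leaves. For a probability vector $p_t$ on the leaves, let
\[
c_t(u)=-\frac L2\langle p_t,u\rangle.
\]
This satisfies \eqref{eq:lipschitz}. With $x_t$ restricted to the
leaves, we have $u_t=x_{t-1}-x_t$. Summation by parts gives
\begin{equation}
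\label{eq:parts}
\sum_{t=1}^Tc_t(u_t)
=\frac L2\left(\langle p_{T+1},x_T\rangle
-\sum_{t=1}^T\langle p_{t+1}-p_t,x_t\rangle\right).
\end{equation}

Let $J=\lfloor4\beta/d\rfloor+1$. The prices are supported on a
current dyadic block of leaves, initially all of them. Mass $q$ is
spread evenly over its left half and mass $1-q$ over its right half.
Starting from $1/2$, the number $q$ takes one independent fair step of
size $1/(2J)$ per round. When it reaches $0$ or $1$, the half holding
all the mass becomes the current block, with $q=1/2$. When the block
is a single leaf, the next step resets the price vector to uniform,
and the process starts again.

Each halving takes $J^2$ steps in expectation, so a cycle has expected
length $dJ^2+1$. By the elementary renewal theorem, the expected
number of resets in $T$ steps is at most $T/(dJ^2)+o(T)$. An ordinary
step has conditional mean zero and $\ell_1$ norm $1/J$. A reset has
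$\ell_1$ norm between one and two.

The leaf states $x_{t,v}^*=\operatorname{sign}(p_{t+1,v}-p_{t,v})$
define a reference schedule. By \eqref{eq:parts}, its cost is at most
$(L/2)(1-T/J)$. For the controller, an ordinary step contributes zero
in expectation to the sum in \eqref{eq:parts}, and a reset contributes
at most $2\beta$. Averaging over the prices therefore gives
\[
\E[\Reg_T]
\ge\frac{LT}2\left(\frac1J-\frac{2\beta}{dJ^2}\right)-o(T)
\ge\frac{LT}{4J}-o(T),
\]
where the $o(T)$ term does not depend on the controller. The
assumptions imply $J<1/(8\varepsilon)+1\le1/(4\varepsilon)$, so this
exceeds $\varepsilon LT$ for large $T$. Some realization of the prices
attains at least the average.
\end{proof}

\subsection{Backpressure and general action sets}

By backpressure with link factor $\gamma$ we mean the rule that sends
$\gamma C_e$ across each link, from the endpoint with the larger value
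of $x_{t-1}+w_t$ to the other endpoint. Small oscillations can hide a
large imbalance from this rule.

\begin{proposition}[Linear overhead of backpressure]
\label{prop:backpressure}
For every $\gamma\ge1$ and $n\ge2$, there is a path with $n$ nodes,
unit storage limits, and equal link capacities on which backpressure
with link factor $\gamma$ needs a storage factor of at least $n/2-2$.
\end{proposition}

\begin{proof}
Let every link have capacity $C=1/(8\gamma)$. Use the input generated
by the reference schedule with $x_{t,v}^*=(-1)^{t+v}$ for $t\ge1$ and
constant flow $u_j^*=4Cj(n-j)/n^2$ from node $j$ to node $j+1$. Then
\[
(Du^*)_v=\frac{n+1-2v}{2\gamma n^2},
\qquad
x_{t-1}+w_t=x_t^*+tDu^*-\sum_{s<t}Du_s.
\]
We show by induction that, for $t\le\gamma n^2$, the directions of all
flows are determined by $x_t^*$. If this holds before round $t$, the
earlier flows alternate in sign. Each entry of the last sum then has
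magnitude at most $2\gamma C=1/4$. Across any link, the last two terms
together differ by at most $1+1/2$, whereas $x_t^*$ differs by two.
This completes the induction. At $t=\lfloor\gamma n^2\rfloor$,
\[
x_{t,1}\ge-1+\frac{t(n-1)}{2\gamma n^2}-\frac14\ge\frac n2-2.
\qedhere
\]
\end{proof}

The upper bounds also do not follow from convexity and symmetry alone.
The definitions of Section~\ref{sec:model} make sense for any matrix
$D$ with $n$ rows, and in that generality the overhead is at least
polynomial.

\begin{proposition}[General action matrices]
\label{prop:polytope}
Let $n$ be a power of two and $\gamma\ge1$. Replace $D$ by an
$n\times n$ Hadamard matrix, and let every storage limit be one. There
are capacities for which every $(\beta,\gamma)$-feasible deterministic
causal controller has $\beta\ge\sqrt n/2$.
\end{proposition}

\begin{proof}
Let $f_1,\ldots,f_n\in\{-1,1\}^n$ be the orthogonal columns. Set
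$m=\lceil8\gamma\rceil$ and $C_j=m^{-j}$. For $j=n,\ldots,1$, play
$m^j$ quiet rounds followed by one arrival $\xi_jf_j$. Choose
$\xi_j\in\{-1,1\}$ to agree in sign with the coefficient of $f_j$ in
the controller's current state. A reference schedule can reach
$-\xi_jf_j$ during the quiet rounds, so the input is servable.

The arrival makes that coefficient at least one in magnitude. At most
$4m^{j-1}$ actions remain, and together they change it by at most
$4\gamma/m\le1/2$. All $n$ final coefficients therefore have magnitude
at least $1/2$. By orthogonality,
$\lVert x_T\rVert_\infty^2\ge\lVert x_T\rVert_2^2/n\ge n/4$.
\end{proof}

\subsection{Matching rate}

Let $\mathfrak P_n$ be the supremum, over all $n$-node networks of
Section~\ref{sec:model} and all $\alpha\in(0,1]$, of the infimum of
those $\beta$ for which a $(\beta,\beta)$-feasible causal controller
exists.

\begin{theorem}[Worst-case capacity overhead]
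\label{thm:matching}
For $n\ge2$,
\[
\tfrac12\lfloor\log_2n\rfloor\le\mathfrak P_n\le O(\log n).
\]
The same bounds hold if only linear time-invariant policies are
allowed.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:linear} gives the upper bound. For the lower bound,
let $d=\lfloor\log_2n\rfloor$ and take the path of
Theorem~\ref{thm:nested} with $\gamma=d$. Extend it by $n-2^d$ nodes
with no storage and no arrivals. A feasible controller sends no flow
to these nodes. If it were $(\beta,\beta)$-feasible with
$\beta<d/2$, it would be $(\beta,d)$-feasible, contradicting
Theorem~\ref{thm:nested}.
\end{proof}

\section{Conclusion}

For undirected storage networks with freely routable flow, a common
retention coefficient, and observed current arrivals, the worst-case
capacity overhead of operating without foresight is $\Theta(\log n)$.
A superposition of scalar cumulative policies attains this order.
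Combining the same policies with an adaptively weighted drift rule
reduces the link factor to $1+\varepsilon$. It also keeps the average
of convex flow costs, revealed before each action, within
$\varepsilon L$ of the clairvoyant optimum. For $\varepsilon\le1/8$,
the worst-case storage factor needed for this guarantee lies between
$\Omega(\varepsilon^{-1}\log n)$ and
$O(\varepsilon^{-1}\log^2n\,\log(n/\varepsilon))$. We have not closed
this gap, and our upper bounds do not cover node-dependent retention
or conversion losses.

\end{document}
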